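\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\allowdisplaybreaks

\title{Brownian first-hitting laws of convex domains:\\ exact simulation and its price in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate inverse Gaussian distribution describes when and where a Brownian motion with drift leaves a half-space. It can be sampled exactly, and faster than by approximating the path. This paper replaces the half-space by an arbitrary convex domain in $\R^d$, known only through ray and distance queries. Three results are proved for standard Brownian motion. First, the exit time and location can be sampled exactly with $O(d\ln d)$ queries on average. The constant is universal, and the domain need not be smooth or bounded. Second, every exact sampler needs at least a constant times $d/\ln d$ queries, so the first bound is optimal up to logarithms. Third, the same law can be sampled within total variation distance $\e$ with $O\{\ln^3(d/\e)\}$ queries. Thus exactness has an essentially linear cost in the dimension, while any inverse-polynomial accuracy has a polylogarithmic cost. The exact sampler extends to Brownian motion with drift.
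\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

When a Brownian motion drifts toward a hyperplane, its hitting time is inverse Gaussian, and its hitting location is conditionally Gaussian. Up to an affine map, the pair has the multivariate inverse Gaussian (MIG) distribution of \citet{Minami}. \citet{BDGO} turned this structure into an exact generator, which they found to be faster than path discretization by several orders of magnitude. They also raised the question of carrying their kernel methods from half-spaces to domains such as convex cones.

Every convex domain has a first-hitting law of the same kind. The location has the harmonic measure as its distribution, and the joint law solves the Dirichlet problem for the heat equation. Cones yield the joint passage times of correlated Brownian motions \citep{Iyengar}. Explicit densities are rare, however.

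The standard sampler is the walk on spheres of \citet{Muller}. Its version with moving spheres also provides the exit time \citep{DH,DHM}. These walks are stopped at a distance $\e$ from the boundary, which leaves a bias. They take $O\{\ln(1/\e)\}$ steps on convex domains \citep{Motoo} and on many others \citep{BB}, with a constant that depends on $d$. Bounds that are polynomial in $d$ were obtained by \citet{Beznea}. A factor $d$ is inherent in the method: on a half-space, one sphere changes the distance to the boundary by a relative amount of order $d^{-1/2}$.

The bias can be removed in special geometries, by fitting rectangles, wedges or circular sectors against the boundary \citep{DL,BK,HG}. Exact methods also exist for exit times of one-dimensional diffusions \citep{HZ}, and for multivariate diffusions and their bridges \citep{BJL}. These works do not provide an exact sampler for a general convex domain, nor do they determine what such a sampler must cost.

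\subsection{Contributions and motivations}

The half-space suggests two questions. Does exact simulation remain possible on every convex domain? If so, does it remain cheaper than approximation?

The first contribution answers the first question affirmatively. Theorem~\ref{thm:exact} gives one algorithm that is exact on all convex domains and uses $O(d\ln d)$ queries on average, uniformly in the domain and the starting point. Corners may be dense in the boundary. The algorithm uses the hitting density of the tangent half-space as a rejection envelope. This envelope can be sampled with a single Gaussian ray, and half of the proposals are accepted in every dimension. The difficulty is to make the acceptance decision, whose probability has no explicit expression.

The second contribution is a lower bound of order $d/\ln d$ for all exact samplers (Theorem~\ref{thm:lower}). The query complexity of the problem is therefore $d$, up to logarithmic factors.

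The third contribution is a sampler with total variation error $\e$ that uses $O\{\ln^3(d/\e)\}$ queries (Theorem~\ref{thm:tv}). It removes the factor $d$ of the walk on spheres, and it controls the error for every bounded measurable function of the exit time and location. Together with the lower bound, it answers the second question negatively.

\subsection{Outline}

Section~\ref{sec:notation} describes the computational model and a representation of the first-hitting law. The exact algorithm is presented in Section~\ref{sec:exact}. Section~\ref{sec:price} contains the lower bound and the approximate sampler, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in Appendices~\ref{app:exact} and~\ref{app:price}. They use three technical lemmas from Appendix~\ref{app:technical}.

\subsection{Notation and basic properties}\label{sec:notation}

Throughout, $d\ge2$ and $D\subsetneq\R^d$ is a nonempty open convex set, called a convex domain. The letters $c,C$ denote positive universal constants that may change from line to line. For $z\in\overline D$ and $v\in\R^d$, set
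\[
\delta(z)=\mathrm{dist}(z,\partial D),\qquad \rho_z(v)=\sup\{s>0:z+sv\in D\}\in[0,\infty],
\]
with $\sup\emptyset=0$. The surface measure on $\partial D$ is $S$. At $S$-almost every $y$, the outer unit normal $n(y)$ is unique; such points are called regular.

Let $B$ be a standard Brownian motion started at $x\in D$, and put $\delta_0=\delta(x)$. Its exit time $\tau$ from $D$ is finite almost surely because $D$ lies in a half-space. The letter $Z$ denotes an independent $\mathcal N_d(0,\mathbf I_d)$ vector, and $p_t$ is the density of $\sqrt t\,Z$.

\begin{definition}[Queries]
A \emph{ray query} at $(z,v)$ returns $\rho_z(v)$ and, if this is finite, an outer unit normal at $z+\rho_z(v)v$. A \emph{distance query} at $z$ returns a point of $\partial D$ nearest to $z$. If $z\notin D$, both queries only report that fact. Ties are resolved by an arbitrary measurable rule. A sampler receives $x$ and has access to $D$ only through queries. It is \emph{exact} if, for every $D$, $x$ and rule, it stops almost surely and its output has the target law.
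\end{definition}

As in \citet{Devroye}, arithmetic and comparisons on real numbers, elementary functions, and scalar uniform or normal draws each count as one operation.

For $z\in\overline D$, regular $y\in\partial D$ and $t>0$, define
\[
g_z(y,t)=\frac{n(y)^\top(y-z)}{t}\,p_t(y-z),
\]
and set $g_z(y,t)=0$ for $t\le0$. For $z\in D$, this is the first-hitting density of the tangent half-space at $y$, evaluated at $(y,t)$. It is the zero-drift form of the MIG density.

\begin{proposition}[Stochastic representation]\label{prop:rep}
For $z\in\overline D$ and measurable $f\ge0$, one has
\begin{equation}\label{eq:ray}
\iint f(y,t)\,g_z(y,t)\,S(\rd y)\,\rd t=2\,\EE\{f(z+\rho Z,\rho^2);\,0<\rho<\infty\},\qquad \rho=\rho_z(Z).
\end{equation}
Moreover, $(B_\tau,\tau)$ has the following density with respect to $S(\rd y)\,\rd t$:
\begin{equation}\label{eq:volterra}
q_x(y,t)=g_x(y,t)-\EE\{g_{B_\tau}(y,t-\tau)\}\le g_x(y,t).
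\end{equation}
\end{proposition}

Identity~\eqref{eq:volterra} is a form of the classical double-layer equation, which underlies the walks on the boundary of \citet{SS}. It is also the multivariate analog of the equation of \citet{Durbin} for the tangent approximation. A proof is included because no smoothness is assumed here.

\section{Exact simulation algorithm}\label{sec:exact}

\begin{theorem}[Exact simulation]\label{thm:exact}
Algorithm~\ref{alg:exact} below is an exact sampler of $(B_\tau,\tau)$. For every convex domain $D$ and every $x\in D$, it uses on average at most $Cd\ln d$ queries and $Cd^2\ln d$ other operations.
\end{theorem}

By Proposition~\ref{prop:rep}, it suffices to propose $(y,T)=(x+\rho Z,\rho^2)$ with $\rho=\rho_x(Z)$, and to accept with probability $q_x(y,T)/g_x(y,T)$. The next two subsections construct an event of that probability.

\subsection{Time inversion and two barriers}

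Fix $T>0$ and $y\in\partial D$. Assume that $y$ lies on the boundary of an open ball of radius $r>0$ contained in $D$. Then $y$ is regular. Lemma~\ref{lem:roll} shows that almost every proposal has such a ball. Let $K=D-y$. A \emph{state} is a pair $s=(w,u)$ with $u>0$ and $w\in uK$. Write
\[
w_1=-n(y)^\top w,\qquad \ell=\mathrm{dist}\{w,\partial(uK)\},\qquad \psi=|w|^2/u,\qquad \zeta=w_1/\sqrt u.
\]
The subscript $1$ has the same meaning for other vectors. One has $0<\ell\le w_1\le|w|$, and the sets $uK$ increase with $u$ because $0\in\overline K$.

Let $W$ be a standard Brownian motion started from $w$ at time $u$, and let $\sigma=\inf\{u'\ge u:W(u')\notin u'K\}$, which is finite almost surely. Define
\[
k(w,u)=w_1-\EE\{W_1(\sigma)\}.
\]
Two explicit functions will bound $k$. The first is
\[
H(w,u)=r^{-1}(\psi+12d\,\zeta^{1/2}).
\]
For the second, take a unit vector $\nu$ and a real $b\ge0$ such that $K\subset\{v:\nu^\top v<b\}$, and put $\lambda=bu-\nu^\top w\ge\ell$. If $b>0$, set
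\[
U_{\nu,b}(w,u)=2(w_1+2/b)(1-e^{-2b\lambda})-4\nu_1\lambda e^{-2b\lambda}.
\]
If $b=0$, then $\nu=n(y)$ and $\lambda=w_1$, and one sets $U_{\nu,0}=2w_1$.

\begin{proposition}[Acceptance probability]\label{prop:barriers}
At the state $s_0=((x-y)/T,1/T)$, one has
\begin{equation}\label{eq:inversion}
g_x(y,T)=p_T(y-x)\,w_1,\qquad q_x(y,T)=p_T(y-x)\,k(s_0).
\end{equation}
At every state, and for every pair $(\nu,b)$ as above,
\begin{equation}\label{eq:barriers}
\max(0,\,w_1-H/2)\le k\le\min(w_1,\,U_{\nu,b}/2).
\end{equation}
In particular, the inequalities $H<w_1$ and $U_{\nu,b}<w_1$ never hold together.
\end{proposition}

A distance query at $y+w/u$ gives $\ell$ and the unit vector $\nu$ pointing to the nearest boundary point. With $b=(\nu^\top w+\ell)/u$, the pair $(\nu,b)$ is admissible. It is called the \emph{nearest pair}, and at the current state it satisfies
\begin{equation}\label{eq:nearest}
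\lambda=\ell,\qquad b\le2|w|/u.
\end{equation}

\subsection{The algorithm}

The following result of \citet{DH} is used; see also \citet[Section~3.2]{DHM}. Given $\theta>0$, let $\Delta$ be the first time $t>0$ at which a standard Brownian motion started at $0\in\R^d$ has squared norm $d\,t\ln(\theta/t)$, and let $\eta$ be its position at that time. Then
\begin{equation}\label{eq:step}
\Delta=\theta e^{-\chi/d},\qquad \eta=\sqrt{\Delta\chi}\;\Theta,
\end{equation}
where $\chi\sim\chi^2_{d+2}$ and $\Theta$ is independent and uniform on the unit sphere. In particular, $|\eta|^2\le d\theta$ and $\EE\Delta=\theta(1+2/d)^{-(d+2)/2}\ge\theta/4$.

A \emph{free step} from $s=(w,u)$ leads to $s'=(w',u')=(w+\eta,u+\Delta)$, with
\[
\theta=\frac{\ell^2}{4(d+\psi)}.
\]
Associate with this step the quantity
\[
\bar H=\frac1r\left[\frac{|w+\eta|^2-d\Delta}{u}+12d\,\zeta^{1/2}\left(1+\frac{\eta_1}{2w_1}-\frac{\eta_1^2-\Delta}{12w_1^2}\right)\right].
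\]
The length of an interval $I$ is denoted by $|I|$.

\begin{algo}\label{alg:exact}
Obtain $\delta_0$ from a distance query, and proceed as follows.
\begin{enumerate}
\item Draw $Z$ and query $\rho=\rho_x(Z)$. If $\rho=\infty$, repeat this step. Otherwise, set $(y,T)=(x+\rho Z,\rho^2)$.
\item Let $r=r(y)$ be the first of the numbers $\delta_0,\delta_0/2,\delta_0/4,\ldots$ for which $y-rn(y)$ lies in $D$ at distance at least $r$ from $\partial D$.
\item Set $s=s_0$ and $J=[0,w_1]$. Store the function $U:(w,u)\mapsto2w_1$.
\item Query the nearest pair $(\nu,b)$ at $s$. If $U_{\nu,b}(s)<U(s)$, replace the stored function $U$ by $U_{\nu,b}$. Set
\[
I=\big[\max\{0,w_1-H(s)\},\ \min\{w_1,U(s)\}\big].
\]
Draw $\Lambda$ uniformly on $J$. If $\Lambda<\min I$, \textbf{return} $(y,T)$. If $\Lambda>\max I$, go to Step~1. Otherwise, go to Step~5.
\item Draw a free step $s'$ from $s$, and set
\[
J'=\begin{cases}
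[0,\,U(s')] & \text{if } U(s)<w_1,\\
[w_1'-\bar H,\,w_1'] & \text{if } H(s)<w_1,\\
[0,\,w_1'] & \text{otherwise.}
\end{cases}
\]
With probability $|J'|/(6|I|)$, replace $(s,J)$ by $(s',J')$ and go to Step~4. Otherwise, repeat Step~5.
\end{enumerate}
\end{algo}

\begin{remark}
The interval $I$ always contains the unknown value $k(s)$, and the walk moves only when $\Lambda$ cannot yet be compared with that value. Deciding an event from converging bounds is the principle of the series method \citep{Devroye} and of its martingale version \citep{LKPR}. Certified bounds on a solution have also been used by \citet{Liao} to transform the transitions of a walk on spheres. Here, the two barriers make the comparison end after a number of steps whose mean is bounded uniformly over convex domains.
\end{remark}

\subsection{Brownian motion with drift}

\begin{corollary}[Inverse Gaussian laws of convex domains]\label{cor:drift}
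Let $X_t=B_t+\mu t$, where $\mu\in\R^d$ satisfies $\rho_x(\mu)<\infty$. The time and location at which $X$ leaves $D$ can be sampled exactly with at most $C\{1+|\mu|^2\rho_x(\mu)\}\,d\ln d$ queries on average.
\end{corollary}

\begin{remark}
A nonsingular covariance matrix is handled by a linear change of variables, with distances measured in the new coordinates. Half-spaces then give the MIG law. Orthants give the joint passage times of correlated Brownian motions that drift toward their barriers: one samples the exit from the orthant, removes the coordinate that has arrived, and repeats. The resulting vector has inverse Gaussian margins.
\end{remark}

\section{The price of exactness}\label{sec:price}

\subsection{A lower bound for all exact samplers}

The next result places no restriction on the computations made between queries.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal integer $d_0$ such that the following holds for $d\ge d_0$. Let $x=0$ and
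\[
D^\star=\{z=(z_1,\ldots,z_d)\in\R^d:|z_1|<1,\ |z|<2\sqrt d\}.
\]
On this input, every exact sampler of $\tau$ makes at least $c\,d/\ln d$ queries on average. Every exact sampler of $B_\tau$ alone makes at least $c\sqrt d/\ln d$ queries on average.
\end{theorem}

The reason is that a few queries cannot distinguish $D^\star$ from its intersection with a narrow tube around some subspace. Brownian motion is so unlikely to survive in a tube that this outweighs the number of tubes to be considered.

\subsection{A sampler with polylogarithmic cost}

In high dimension, a Gaussian step can stay in $D$ with high probability even though it leaves the largest inscribed ball. The appropriate scale is given by the Gaussian mean of the seminorm
\[
N_z(v)=\max\{1/\rho_z(v),\,1/\rho_z(-v)\},\qquad z\in D.
\]
Concentration of a norm around its mean is the idea behind the proof of Dvoretzky's theorem by \citet{Milman}. A related local scale, based on random chords, appears in the analysis of hit-and-run by \citet{Lovasz}.

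\begin{algo}\label{alg:tv}
Fix an integer $L\ge16$, and start from $(z,t)=(x,0)$.
\begin{enumerate}
\item Draw independent copies $Z_1,\ldots,Z_L$ of $Z$. Set $\widehat M=L^{-1}\sum_iN_z(Z_i)$ and $h=1/(L\widehat M^2)$. Let $h_0$ be the value of $h$ at the first iteration.
\item If $h>e^{-L}h_0$, draw $Z$, replace $(z,t)$ by $(z+\sqrt h\,Z,t+h)$, and go to Step~1.
\item Otherwise, draw $Z$, and change its sign if $\rho_z(-Z)<\rho_z(Z)$. With $\rho=\rho_z(Z)$, \textbf{return} $(z+\rho Z,t+\rho^2)$.
\end{enumerate}
If $z$ leaves $D$, or if $m^\star=\lceil e^{L/200}\rceil$ moves have been made, stop with an arbitrary output.
\end{algo}

\begin{theorem}[Approximation in total variation]\label{thm:tv}
There is a universal constant $C_0$ with the following property. Let $\e\in(0,1/2)$ and $L=\lceil C_0\ln(d/\e)\rceil$. For every convex domain $D$ and every $x\in D$, the law of the output of Algorithm~\ref{alg:tv} is within total variation distance $\e$ of that of $(B_\tau,\tau)$. The algorithm uses on average at most $C\ln^3(d/\e)$ ray queries and $Cd\ln^3(d/\e)$ other operations.
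\end{theorem}

\begin{remark}
The operation count is within logarithmic factors of the size of the output. Even the accuracy $\e=\exp(-d^{1/4})$ costs only $O(d^{3/4})$ queries, which for large $d$ is less than any exact sampler of $(B_\tau,\tau)$ requires.
\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}

Exact simulation of the first-hitting law extends from half-spaces to all convex domains, at a cost bounded in terms of the dimension alone. Its advantage in speed does not extend: the exact query complexity lies between $cd/\ln d$ and $Cd\ln d$, whereas approximation in total variation is polylogarithmic.

Several questions remain open. First, a factor $\ln^2d$ separates the two bounds for the joint law, and the gap is wider for the location alone. Second, the bound in Corollary~\ref{cor:drift} grows with the drift, unlike the cost of the MIG generator. Third, the results are stated for exact real arithmetic. This matters in Step~2 of Algorithm~\ref{alg:exact}, which tests the inclusion of a tangent ball. Algorithm~\ref{alg:tv} has no such test and seems the better candidate for implementation, but neither algorithm has been studied numerically here.

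\appendix

\section{Proofs for the exact algorithm}\label{app:exact}

\subsection{Proof of Proposition~\ref{prop:rep}}

For regular $y$, one has $n(y)^\top(y-z)>0$ if and only if the segment from $z$ to $y$ meets $D$. On the set of such $y$, the map $(y,t)\mapsto v=(y-z)/\sqrt t$ is injective, with $\rho_z(v)=\sqrt t$. Its image is $\{0<\rho_z<\infty\}$ up to a null set, and its Jacobian is $n(y)^\top(y-z)/(2t^{d/2+1})$. The area formula gives~\eqref{eq:ray}.

Let $\tau_j=\inf\{t:\delta(B_t)\le1/j\}$ for $j>1/\delta_0$, so that $\tau_j\uparrow\tau$. For fixed $y$, the function $(z,t)\mapsto g_z(y,t)$ is a spatial derivative of the heat kernel. It solves the heat equation on $D\times\R$, and it is bounded where $\delta(z)\ge1/j$. Optional stopping yields, for every stopping time $\varsigma$,
\begin{equation}\label{eq:stopping}
g_x(y,t)=\EE\{g_{B_{\varsigma\wedge\tau_j}}(y,t-\varsigma\wedge\tau_j)\}.
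\end{equation}
Take $\varsigma=\tau_j$, and integrate against a continuous function $f\ge0$ with compact support. By~\eqref{eq:ray},
\[
\iint fg_x\,\rd S\,\rd t=2\,\EE f(B_{\tau_j}+\rho_jZ,\ \tau_j+\rho_j^2),\qquad \rho_j=\rho_{B_{\tau_j}}(Z),
\]
where the integrand on the right is zero if $\rho_j=\infty$.

Consider the open convex cone $\mathcal C=\bigcup_{a>0}a(D-B_\tau)$, whose boundary is Lebesgue null. If $Z\in\mathcal C$, then $B_\tau+aZ$ lies in $D$ for $0<a<\rho_{B_\tau}(Z)$ and outside $\overline D$ for $a>\rho_{B_\tau}(Z)$. Hence $\rho_j\to\rho_{B_\tau}(Z)>0$. If $Z\notin\overline{\mathcal C}$, then $B_\tau+aZ\notin\overline D$ for all $a>0$, so $\rho_j\to0$. Write $\alpha=\PP(Z\in\mathcal C\mid B)$. Bounded convergence and~\eqref{eq:ray} give
\[
\iint fg_x\,\rd S\,\rd t=\EE\{2(1-\alpha)f(B_\tau,\tau)\}+\iint f(y,t)\,\EE\{g_{B_\tau}(y,t-\tau)\}\,S(\rd y)\,\rd t.
\]
Convexity implies $\alpha\le1/2$, so the law of $(B_\tau,\tau)$ is dominated by $g_x\,\rd S\,\rd t$. Thus $B_\tau$ is regular almost surely. It follows that $\alpha=1/2$ almost surely, which proves~\eqref{eq:volterra}.\qed

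\subsection{Proof of Proposition~\ref{prop:barriers}}

Let $\PP^{y,T}$ be the law of the Brownian bridge from $x$ to $y$ in time $T$. For a stopping time $\varsigma$ and a nonnegative variable $F$ determined by the path up to $\varsigma$, one has
\begin{equation}\label{eq:bridge}
p_T(y-x)\,\EE^{y,T}(F;\,\varsigma<T)=\EE\{F\,p_{T-\varsigma}(y-B_\varsigma);\,\varsigma<T\}.
\end{equation}
Under $\PP^{y,T}$, the Gaussian process
\begin{equation}\label{eq:W}
W(u)=u\,(B_{T-1/u}-y),\qquad u\ge1/T,
\end{equation}
has mean $(x-y)/T$ and covariance $(u\wedge u'-1/T)\,\mathbf I_d$. It is therefore a Brownian motion started from $s_0$. With $t=T-1/u$, one has $B_t\in D$ if and only if $W(u)\in uK$, and
\[
g_{B_t}(y,T-t)=W_1(u)\,p_{T-t}(y-B_t).
\]
Taking $\varsigma=\tau$ in~\eqref{eq:bridge} and using~\eqref{eq:volterra}, one obtains~\eqref{eq:inversion}.

Now start $W$ from any state. As $W_1(\cdot\wedge\sigma)$ is a nonnegative martingale,
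\begin{equation}\label{eq:klimit}
k(w,u)=\lim_{u'\to\infty}\EE\{W_1(u');\,\sigma>u'\}\in[0,w_1].
\end{equation}
Let $\mathcal L=\partial_u+\frac12\nabla_w^2$ be the space-time generator. Direct differentiation gives
\[
ru\,\mathcal LH=d-\psi-\tfrac32d\,\zeta^{-3/2}-3d\,\zeta^{1/2}\le0.
\]
A point $w\in\partial(uK)$ lies outside the open ball with center $-urn(y)$ and radius $ur$. Hence $w_1\le|w|^2/(2ur)\le H/2$ at such a point. By Fatou's lemma, $\EE\{W_1(\sigma)\}\le H(w,u)/2$, which is the lower bound in~\eqref{eq:barriers}.

For the upper bound, one may assume that $b>0$. Put $\varphi=1-e^{-2b\lambda}$. Then
\[
\mathcal L\varphi=0,\qquad \mathcal L(w_1\varphi)=-2b\nu_1e^{-2b\lambda},\qquad \mathcal L(\lambda e^{-2b\lambda})=-be^{-2b\lambda},
\]
so $\mathcal LU_{\nu,b}=0$. The inequality $2\lambda e^{-2b\lambda}\le\varphi/b$ gives
\begin{equation}\label{eq:Ubounds}
2(w_1+1/b)\varphi\le U_{\nu,b}\le2(w_1+3/b)\varphi\le4\lambda(bw_1+3).
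\end{equation}
In particular, $U_{\nu,b}$ defines a nonnegative local martingale up to time $\sigma$. Consequently,
\[
\tfrac12U_{\nu,b}(w,u)\ge\EE\{W_1(u');\,\sigma>u'\}-\EE\big\{|W_1(u')|\min(1,e^{-2b\lambda'})\big\},
\]
where $\lambda'=bu'-\nu^\top W(u')$. This variable is Gaussian, with mean $bu'-\nu^\top w$ and variance $u'-u$. By the Cauchy--Schwarz inequality, the last expectation tends to zero as $u'\to\infty$. The upper bound follows from~\eqref{eq:klimit}.

Finally, $H<w_1$ implies $k>w_1/2$, whereas $U_{\nu,b}<w_1$ implies $k<w_1/2$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{One free step.}
Realize a free step as a piece of the path of $W$. Along this piece, the displacement is at most $\ell/2$, and the elapsed time is at most
\[
\theta\le\min\{\ell^2/4,\ u\ell^2/(4|w|^2)\}\le u/4.
\]
As the sets $uK$ increase, the distance to the boundary stays at least $\ell/2$. By~\eqref{eq:nearest}, it stays at most $\ell+\ell/2+b\theta\le2\ell$. Therefore,
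\begin{equation}\label{eq:comparable}
\text{each of $w_1$, $|w|$, $u$, $\ell$ stays within a factor $2$ of its initial value.}
\end{equation}
The step ends before $\sigma$, so $\EE k(s')=k(s)$ by the strong Markov property.

Let $I'$ be the interval that Step~4 would compute at $s'$. The claim is that
\begin{equation}\label{eq:intervals}
I'\subset J',\qquad |J'|\le6|I|,\qquad \EE|J'|=|I|,\qquad \EE(\min J')=\min I.
\end{equation}
By Proposition~\ref{prop:barriers}, there are three mutually exclusive cases.

If $U(s)\ge w_1$ and $H(s)\ge w_1$, then $I=[0,w_1]$. The claim follows from $\EE\eta=0$ and~\eqref{eq:comparable}.

If $U(s)<w_1$, then $I=[0,U(s)]$, and $U=U_{\nu,b}$ for a stored pair with $b>0$. The inclusion is clear, and $\EE U(s')=U(s)$ because $\mathcal LU=0$. By~\eqref{eq:Ubounds}, $\varphi<1/2$, so $b\lambda<1/2$. The new value of $\lambda$ is thus at most $\lambda+\ell/2+b\ell^2/4\le2\lambda$. By concavity, the new value of $\varphi$ is at most $2\varphi$. As $w_1'+3/b\le3(w_1+1/b)$, \eqref{eq:Ubounds} gives $U(s')\le6U(s)$.

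If $H(s)<w_1$, then $I=[w_1-H(s),w_1]$. The identities $\EE\eta=0$, $\EE\eta_1^2=\EE\Delta$ and $\EE|\eta|^2=d\,\EE\Delta$ give $\EE\bar H=H(s)$. The bounds $|\eta|\le w_1/2$ and $\Delta\le w_1^2/4$ give $\bar H\le3H(s)$. It remains to show that $H(s')\le\bar H$. For $|a|\le1/2$ and $0\le a'\le1/4$, one has $(1+a)^{1/2}\le1+a/2-a^2/12$ and $(1+a')^{-1/4}\le1-a'/5$. Hence
\[
(1+a)^{1/2}(1+a')^{-1/4}\le1+a/2-a^2/12-a'/12.
\]
Taking $a=\eta_1/w_1$ and $a'=\Delta/u$, one finds
\[
r\{\bar H-H(s')\}\ge\frac{d\Delta}{u}\,(-1+\zeta^{-3/2}+\zeta^{1/2})\ge0.
\]
This proves~\eqref{eq:intervals}. In particular, Step~5 takes six trials on average, and the retained step has density $|J'|/|I|$ with respect to a free step.

\paragraph{The acceptance probability.}
Fix a proposal $(y,T)$. Let $s_0,s_1,\ldots$ be a chain of free steps, and let $I_m\subset J_m$ be the intervals attached to it by the rules of Steps~3--5. Put $a_0=|J_0|$, the value of $w_1$ at $s_0$. Number the algorithm's visits to Step~4 from zero. For every nonnegative function $F$ of the states and of the uniform draw,
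\begin{equation}\label{eq:invariant}
\EE_{\mathrm{alg}}\{F(s_0,\ldots,s_m,\Lambda);\ \text{visit $m$ occurs}\}=\frac1{a_0}\,\EE\int_{J_m}F(s_0,\ldots,s_m,a)\,\rd a.
\end{equation}
This is clear for $m=0$. If it holds for $m$, then continuation gives the path the weight $|I_m|/a_0$. Step~5 multiplies this weight by $|J_{m+1}|/|I_m|$, and the next uniform draw has density $1/|J_{m+1}|$. Thus~\eqref{eq:invariant} holds for $m+1$.

It follows that visit $m+1$ occurs with probability $\EE|I_m|/a_0$, and that acceptance at visit $m$ has probability $\EE(\min I_m-\min J_m)/a_0$. By~\eqref{eq:intervals}, the latter probabilities telescope, so acceptance by visit $m$ has probability $\EE(\min I_m)/a_0$. Because $k(s_m)\in I_m$ and $\EE k(s_m)=k(s_0)$, this differs from $k(s_0)/a_0$ by at most $\EE|I_m|/a_0$.

The expected number of visits is $1+V(y,T)$, where
\[
V(y,T)=\frac1{a_0}\sum_{m\ge0}\EE|I_m|.
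\]
Whenever $V(y,T)<\infty$, the proposal is accepted with probability exactly $k(s_0)/a_0=q_x(y,T)/g_x(y,T)$.

\paragraph{Averaging the cost over the proposal.}
One has $H\le13d(1+\psi)/r$. By~\eqref{eq:nearest} and~\eqref{eq:Ubounds}, the updated function $U$ satisfies $U(s)\le12\ell(1+\psi)$; this also holds if $b=0$. Hence $|I_m|\le G(s_m)$, where
\[
G=\min\{w_1,\ 13d(1+\psi)\min(\ell,1/r)\}.
\]
Embed the chain of free steps in $W$. From~\eqref{eq:comparable} and $\EE\Delta\ge\theta/4$, one obtains
\[
\sum_{m\ge0}\EE\,G(s_m)\le C\,\EE\int_{1/T}^{\sigma}\frac{(d+\psi)\,G}{\ell^2}\,\rd u,
\]
with the integrand evaluated at $(W(u),u)$.

Return to the original coordinates through~\eqref{eq:W}. There, $\rd u/\ell^2=\rd t/\delta(B_t)^2$ and $\psi=|y-B_t|^2/(T-t)$. Multiply by $g_x(y,T)/a_0=p_T(y-x)$, apply~\eqref{eq:bridge} at each fixed $t$, and integrate over $(y,T)$. Tonelli's theorem gives
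\begin{equation}\label{eq:average}
\iint V\,g_x\,\rd S\,\rd T\le C\,\EE\int_0^\tau\frac{\Gamma(B_t)}{\delta(B_t)^2}\,\rd t,
\end{equation}
where, with $\psi=|y-z|^2/t$,
\[
\Gamma(z)=\iint(d+\psi)\min\left[g_z(y,t),\ 13d(1+\psi)\min\left\{\frac{\delta(z)}t,\frac1{r(y)}\right\}p_t(y-z)\right]S(\rd y)\,\rd t.
\]
The right-hand side of~\eqref{eq:average} involves an unconditioned Brownian motion.

By~\eqref{eq:ray}, one has $\Gamma\le2\,\EE(d+|Z|^2)=4d$. For a second bound, let $r_j=2^{-j}\delta_0$ with $j\ge1$, and let $m_r$ be as in Lemma~\ref{lem:roll}. The set $\{r(y)<r_j\}$ contributes at most $2d\,m_{r_j}(z)$, because the endpoint of the ray in~\eqref{eq:ray} is independent of $|Z|$. On the complement, use Lemma~\ref{lem:surface} and the identity
\[
\int_0^\infty t^{-1/2}\min(\delta/t,1/r)\,\rd t=4\sqrt{\delta/r}.
\]
This yields
\begin{equation}\label{eq:Gamma}
\Gamma(z)\le2d\,m_{r_j}(z)+Cd^4\sqrt{\delta(z)/r_j}.
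\end{equation}

Split the right-hand side of~\eqref{eq:average} into the layers $4^{-j-1}\delta_0<\delta(B_t)\le4^{-j}\delta_0$, $j\in\mathbb Z$. By Lemma~\ref{lem:occupation} and $\Gamma\le4d$, layer $j$ contributes at most $Cd\min(1,4^j)$. For $j\ge1$, \eqref{eq:Gamma}, the Cauchy--Schwarz inequality and Lemmas~\ref{lem:roll} and~\ref{lem:occupation} also bound its contribution by
\[
Cd\,(d\,2^{-j})^{1/2}+Cd^4\,2^{-j/2}\le Cd^4\,2^{-j/2}.
\]
Therefore,
\[
\iint V\,g_x\,\rd S\,\rd T\le Cd+C\sum_{j\ge1}\min(d,\ d^4\,2^{-j/2})\le Cd\ln d.
\]

\paragraph{Conclusion.}
By Lemma~\ref{lem:roll}, Step~2 ends almost surely and uses on average at most $1+\sum_{j\ge0}\min(1,d\,2^{-j})\le C\ln d$ queries. By the last display, $V$ is finite for almost every proposal, and one proposal costs at most $Cd\ln d$ queries on average. The finite proposals have density $g_x/2$, so the accepted ones have density $q_x/2$. Hence each ray is accepted with probability $1/2$, and the output has density $q_x$. Wald's identity gives the bound on the queries. Each query is accompanied by $O(d)$ other operations on average.\qed

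\subsection{Proof of Corollary~\ref{cor:drift}}

Let $\tau^\mu$ be the exit time of $X$. By convexity, $x+\mu\,\EE(t\wedge\tau^\mu)=\EE X_{t\wedge\tau^\mu}\in\overline D$, so $\EE\tau^\mu\le\rho_x(\mu)$.

From a current point $z\in D$, consider the convex domain $D_z=\{v\in D:\mu^\top(v-z)<1\}$. A query for $D_z$ can be answered with one query for $D$. Draw the driftless exit pair $(Y,T)$ from $D_z$ by Theorem~\ref{thm:exact}, and accept it with probability
\[
\exp\{\mu^\top(Y-z)-|\mu|^2T/2-1\}\le1.
\]
The process with drift leaves $D_z$ almost surely. By the Cameron--Martin formula, the acceptance probability is therefore $1/e$, and an accepted pair has the exit law with drift. Add $T$ to the clock, and continue from $Y$ if $Y\in D$. The strong Markov property gives exactness.

Every stage except the last increases $\mu^\top X$ by one. By Doob's inequality, the mean number of stages is at most
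\[
1+\EE\sup_{t\le\tau^\mu}\mu^\top(X_t-x)\le1+|\mu|^2\EE\tau^\mu+2|\mu|(\EE\tau^\mu)^{1/2}\le2+2|\mu|^2\rho_x(\mu).
\]
Given the past, each stage costs at most $Cd\ln d$ queries on average.\qed

\section{Proofs for the price of exactness}\label{app:price}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a rule for answering queries on $D^\star$. For a linear subspace $E$, let
\[
D_E=\{z\in D^\star:\mathrm{dist}(z,E)<3\}.
\]
This is a convex domain containing $0$. Choose its rule so that it gives the answer for $D^\star$ whenever that answer is also valid for $D_E$.

Call \emph{witnesses} of a run on $D^\star$ the query points that lie in $D^\star$, together with the ray endpoints and nearest points that they produce. If all witnesses are within distance $1$ of $E$, then all answers are valid for $D_E$. Indeed, a point outside $D^\star$ is outside $D_E$. A ray segment between two witnesses stays inside the tube, and a normal to $D^\star$ at its endpoint is also a normal to $D_E$. Finally, an interior witness is within distance $1$ of $\partial D^\star$ and at distance at least $2$ from the boundary of the tube. With the same random draws, the sampler then produces the same output on $D_E$ as on $D^\star$.

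The closed ball of radius $2\sqrt d$ has a $1$-net with at most $(5\sqrt d)^d$ points. For an integer $1\le m\le d/4$, let $\mathcal E$ be the family of subspaces spanned by $2m$ net points, not necessarily distinct. A run with at most $m$ queries has at most $2m$ witnesses, and they are all within distance $1$ of some $E\in\mathcal E$. Let $Q$ be the number of queries on $D^\star$. Exactness on each $D_E$ implies that, for every event $A$ concerning the output,
\begin{equation}\label{eq:cover}
\PP_{D^\star}(A)\le\PP(Q>m)+(5\sqrt d)^{2md}\max_{E\in\mathcal E}\PP_{D_E}(A),
\end{equation}
where $\PP_D$ denotes the true exit law for the domain $D$.

Let $\kappa=\lceil d/2\rceil$. Before leaving $D_E$, the projection of $B$ on a $\kappa$-dimensional subspace of $E^\perp$ has norm less than $3$. For $t\ge72/\kappa$, divide $[0,t]$ into $\lfloor\kappa t/72\rfloor$ equal intervals. Survival requires each of the independent projected increments to have norm less than $6$. Each does so with probability at most $\PP(\chi^2_\kappa\le\kappa/2)\le e^{-\kappa/16}$. Hence
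\begin{equation}\label{eq:survival}
\PP_{D_E}(\tau>t)\le\exp(-\lfloor\kappa t/72\rfloor\,\kappa/16).
\end{equation}

For the exit time, take $A=\{\tau>1/2\}$. Doob's inequality, applied to the squared first coordinate and to $|B|^2$, gives $\PP_{D^\star}(A)\ge1-1/2-1/8=3/8$. By~\eqref{eq:survival}, $\PP_{D_E}(A)\le e^{-cd^2}$ for large $d$. Choose $m=\lfloor c'd/\ln d\rfloor$ with $c'$ a small universal constant. The last term of~\eqref{eq:cover} is then at most $1/8$, so $\EE Q\ge m/4$.

For the location, take $A=\{|B_\tau|\ge\sqrt d/4\}$. One has $\PP(|B_{1/2}|\le\sqrt d/2)\le e^{-d/16}$. From outside that radius, Brownian motion ever reaches radius $\sqrt d/4$ with probability at most $2^{2-d}$. Thus $\PP_{D^\star}(A)\ge3/8-e^{-d/16}-2^{2-d}\ge1/4$ for large $d$.

In $D_E$, the event $A$ forces the projection $\Pi_EB$ to reach norm $\sqrt d/4-3\ge\sqrt d/8$ by time $\tau$. Set $t=d^{-1/2}$. Apply~\eqref{eq:survival}, and apply Doob's inequality to $\exp\{|\Pi_EB|^2/(4t)\}$ on $[0,t]$. For large $d$, this gives
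\[
\PP_{D_E}(A)\le e^{-cd^{3/2}}+2^de^{-d^{3/2}/256}.
\]
With $m=\lfloor c'\sqrt d/\ln d\rfloor$, \eqref{eq:cover} yields $\EE Q\ge m/8$.\qed

\subsection{Proof of Theorem~\ref{thm:tv}}

By taking $C_0$ large, one may assume that $L\ge\max(16,\ln d)$. Recall that an $a$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $a^2$ and satisfies $\PP\{\pm(F-\EE F)\ge t\}\le e^{-t^2/(2a^2)}$ for $t\ge0$ \citep[Theorems~3.20 and~5.6]{BLM}.

\paragraph{The local scale.}
Let $M(z)=\EE N_z(Z)$. If the unit vector $\nu$ points from $z$ to a nearest boundary point, then $|\nu^\top v|\le\delta(z)N_z(v)\le|v|$. Thus the seminorm $N_z$ is $1/\delta(z)$-Lipschitz, and
\begin{equation}\label{eq:M}
\sqrt{2/\pi}\le\delta(z)M(z)\le\sqrt d.
\end{equation}
Its variance is at most $\pi M(z)^2/2$, so Cantelli's inequality gives $\PP\{N_z(Z)>M(z)/2\}\ge1/(1+2\pi)>1/8$. By the symmetry of $Z$, a Brownian motion started at $z$ satisfies
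\begin{equation}\label{eq:progress}
\PP_z\{\tau\le4/M(z)^2\}\ge\PP\{\rho_z(Z)<2/M(z)\}\ge1/16.
\end{equation}

Call an estimate \emph{accurate} if $|\widehat M-M(z)|\le M(z)/2$. As $\widehat M$ is a $1/\{\delta(z)\sqrt L\}$-Lipschitz function of $(Z_1,\ldots,Z_L)$, accuracy fails with probability at most $2e^{-L/(4\pi)}$. An accurate estimate gives
\begin{equation}\label{eq:h}
\frac{4}{9LM(z)^2}\le h\le\frac4{LM(z)^2}.
\end{equation}
Once Brownian motion has hit $\partial D$, it is outside $D$ at any given later time with conditional probability at least $1/2$, by the existence of a supporting hyperplane. For $h$ as in~\eqref{eq:h}, it follows that
\[
\PP_z(\tau\le h)\le2\,\PP\{N_z(Z)\ge\sqrt L\,M(z)/2\}\le2e^{-L/(16\pi)}.
\]

Realize the moves as successive increments of $B$, in a filtration that includes the auxiliary draws. Say that a \emph{failure} occurs if an estimate is inaccurate or if $B$ leaves $D$ during a move. A union bound gives
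\begin{equation}\label{eq:failure}
\PP(\text{failure})\le4m^\star e^{-L/51}.
\end{equation}

\paragraph{The number of moves.}
Let $R$ count the moves begun before any failure. Given $a>0$, consider those among them that start from a point with $a/2<1/M(z)\le a$. By~\eqref{eq:h}, any $36L$ of them last longer than $4a^2$ in total. By~\eqref{eq:progress} and the strong Markov property, each block of $36L$ such moves is the last with conditional probability at least $1/16$. Their expected number is thus at most $CL$ times the probability that there is one.

Take $a=2^i\delta_0$ with $i\in\mathbb Z$. Every move has $h>e^{-L}h_0$. By~\eqref{eq:M} and~\eqref{eq:h}, a move counted by $R$ therefore starts from a point with $1/M(z)\ge e^{-L/2}\delta_0/(3\sqrt d)$. Hence at most $CL$ indices $i\le1$ contribute. An index $i\ge2$ contributes only if $\delta(B)$ reaches $2^{i-2}\delta_0$ before $\tau$, which has probability at most $2^{2-i}$ by~\eqref{eq:maxdist}. Consequently,
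\[
\EE R\le CL^2.
\]
By~\eqref{eq:failure}, the expected total number of moves is at most $CL^2+4(m^\star)^2e^{-L/51}\le CL^2$. Each iteration uses $2L$ queries and $O(dL)$ operations, which proves the cost bounds.

Let $\mathcal G$ be the event that Step~3 is reached without failure. Then
\begin{equation}\label{eq:good}
\PP(\mathcal G^{\mathrm c})\le4m^\star e^{-L/51}+\EE R/m^\star\le Ce^{-cL}.
\end{equation}
Let $\varsigma$ be the Brownian time at which Step~3 is reached, with $\varsigma=\infty$ outside $\mathcal G$. On $\mathcal G$, one has $\varsigma<\tau$. Moreover, \eqref{eq:M}, \eqref{eq:h} and $h\le e^{-L}h_0$ give
\begin{equation}\label{eq:close}
\delta(B_\varsigma)\le C\sqrt d\,e^{-L/2}\delta_0.
\end{equation}

\paragraph{The last ray.}
Suppose that Step~3 starts at $z$. The selected Gaussian vector has density at most $2p_1$, and $\rho\le\delta(z)/|\nu^\top Z|<\infty$ almost surely. By~\eqref{eq:ray}, the pair $(z+\rho Z,\rho^2)$ has a density $\omega_z\le g_z$. For any $t_0>0$, its total variation distance from $q_z$ is therefore
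\[
\iint(\omega_z-q_z)_+\,\rd S\,\rd t\le\frac{\delta(z)}{\sqrt{t_0}}+\iint_{t\le t_0}(g_z-q_z)\,\rd S\,\rd t.
\]
Let $r>0$, and let $A_r$ be as in Lemma~\ref{lem:roll}. For $y\in A_r$, Proposition~\ref{prop:barriers}, applied with starting point $z$, gives
\[
g_z(y,t)-q_z(y,t)\le\frac{7d}{r}\Big(1+\frac{|y-z|^2}{t}\Big)p_t(y-z).
\]
By Lemma~\ref{lem:surface}, the integral over $t\le t_0$ is thus at most $m_r(z)+Cd^4\sqrt{t_0}/r$. Taking $t_0=\delta(z)r$, one obtains
\[
\iint(\omega_z-q_z)_+\,\rd S\,\rd t\le m_r(z)+Cd^4\sqrt{\delta(z)/r}.
\]

On $\mathcal G$, the conditional density of $(B_\tau,\tau-\varsigma)$ given the past is $q_{B_\varsigma}$. Choose $r=e^{-L/4}\delta_0$. By~\eqref{eq:good}, \eqref{eq:close} and Lemma~\ref{lem:roll}, the total variation error of the algorithm is at most
\[
Ce^{-cL}+2d\,e^{-L/4}+Cd^5e^{-L/8}.
\]
This is at most $\e$ if $C_0$ is large enough.\qed

\section{Technical lemmas}\label{app:technical}

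The first lemma adapts to solid angles the argument on inner parallel bodies used by \citet{McMullen} and \citet{SW}.

\begin{lemma}\label{lem:roll}
Let $A_r$ be the closed set of points $y\in\partial D$ that lie on the boundary of an open ball of radius $r$ contained in $D$. For $z\in D$, set
\[
m_r(z)=\int_0^\infty\!\!\int_{\partial D\setminus A_r}g_z(y,t)\,S(\rd y)\,\rd t\in[0,2].
\]
For $0<r<\delta_0$ and every stopping time $\varsigma$, one has
\[
\EE\{m_r(B_\varsigma);\,\varsigma<\tau\}\le m_r(x)\le2dr/\delta_0,\qquad \EE\sup_{t<\tau}m_r(B_t)^2\le8dr/\delta_0.
\]
\end{lemma}

\begin{proof}
The set $D_r=\{z\in D:\delta(z)>r\}$ is a convex domain containing $x$. If a half-line from $x$ lies in $D$, then $\delta\ge\delta_0$ along it by concavity, so it lies in $D_r$. By~\eqref{eq:ray}, $g_x$ has the same total mass $\gamma\le2$ for $D$ and for $D_r$.

On $A_r$, the map $\Pi(y)=y-rn(y)$ is the metric projection onto $\overline{D_r}$. It is $1$-Lipschitz, it maps $A_r$ onto $\partial D_r$, and $n(y)$ is an outer normal to $D_r$ at $\Pi(y)$. Furthermore,
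\[
\int_0^\infty g_x(y,t)\,\rd t=c_d\,\frac{n(y)^\top(y-x)}{|y-x|^d}
\]
for a constant $c_d$ that depends only on $d$. Replacing $y$ by $\Pi(y)$ decreases the numerator, and $|\Pi(y)-x|\ge(1-r/\delta_0)|y-x|$. As $\Pi$ does not increase surface measure,
\[
\gamma\le(1-r/\delta_0)^{-d}\{\gamma-m_r(x)\}.
\]
Hence $m_r(x)\le2dr/\delta_0$.

Next, integrate~\eqref{eq:stopping} over $t>0$ and $y\notin A_r$, retain only the event $\{\varsigma\le\tau_j\}$, and let $j\to\infty$. This gives the first inequality. The function $m_r$ is continuous on $D$ by dominated convergence. Stopping when it reaches a level $a$ shows that $\PP\{\sup_{t<\tau}m_r(B_t)>a\}\le m_r(x)/a$. Integration against $2a\,\rd a$ on $(0,2)$ gives the last inequality.
\end{proof}

\begin{lemma}\label{lem:surface}
For all $z\in D$ and $t>0$, one has
\[
\int_{\partial D}\Big(d+\frac{|y-z|^2}{t}\Big)^2p_t(y-z)\,S(\rd y)\le Cd^3\,t^{-1/2}.
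\]
\end{lemma}

\begin{proof}
By translation and scaling, assume that $z=0$ and $t=1$. Write the integrand as $F(|y|)$, so that $F(a)\le\int_a^\infty|F'|$. Surface area is monotone under inclusion of convex bodies. The part of $\partial D$ inside a ball therefore has no more area than the sphere bounding that ball. By Tonelli's theorem,
\[
\int_{\partial D}F(|y|)\,S(\rd y)\le\int_{\R^d}|F'(|v|)|\,\rd v\le\EE\{4|Z|(d+|Z|^2)+|Z|(d+|Z|^2)^2\}\le Cd^3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:occupation}
For every $a>0$, one has
\begin{equation}\label{eq:maxdist}
\PP\Big\{\sup_{t<\tau}\delta(B_t)\ge a\Big\}\le\delta_0/a.
\end{equation}
For $j\in\mathbb Z$, let $O_j$ be the integral of $\delta(B_t)^{-2}$ over the times $t<\tau$ at which $4^{-j-1}\delta_0<\delta(B_t)\le4^{-j}\delta_0$. Then $\EE O_j^2\le C$ and $\EE O_j\le C\min(1,4^j)$.
\end{lemma}

\begin{proof}
Take a supporting hyperplane at a boundary point nearest to $x$. Up to time $\tau$, the distance from $B$ to this hyperplane is a nonnegative martingale that starts at $\delta_0$ and dominates $\delta(B)$. This gives~\eqref{eq:maxdist}.

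Now let $a=4^{-j}\delta_0$. From any point with $\delta\le a$, Brownian motion leaves $D$ within time $a^2$ with probability at least $c$, by crossing a supporting hyperplane. Apply the strong Markov property when the time spent in $\{\delta\le a\}$ first exceeds $0,a^2,2a^2,\ldots$ The total time spent there before $\tau$ then exceeds $ia^2$ with probability at most $(1-c)^i$. As $O_j$ is at most $16/a^2$ times this total, $\EE O_j^2\le C$, from any starting point. The last bound follows from~\eqref{eq:maxdist} and the strong Markov property.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Belzile et~al.(2022)]{BDGO} Belzile, L.~R., Desgagn\'e, A., Genest, C. and Ouimet, F. (2022). Normal approximations for the multivariate inverse Gaussian distribution and asymmetric kernel smoothing on $d$-dimensional half-spaces. arXiv:2209.04757.

\bibitem[Beznea et~al.(2022)]{Beznea} Beznea, L., C\^{\i}mpean, I., Lupa\c{s}cu-Stamate, O., Popescu, I. and Zarnescu, A. (2022). From Monte Carlo to neural networks approximations of boundary value problems. Preprint.

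\bibitem[Binder and Braverman(2012)]{BB} Binder, I. and Braverman, M. (2012). The rate of convergence of the walk on spheres algorithm. \emph{Geom. Funct. Anal.} \textbf{22} 558--587.

\bibitem[Blanchet et~al.(2026)]{BJL} Blanchet, J., Jin, J. and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bras and Kohatsu-Higa(2021)]{BK} Bras, P. and Kohatsu-Higa, A. (2021). Simulation of reflected Brownian motion on two dimensional wedges. arXiv:2107.02171.

\bibitem[Deaconu and Herrmann(2013)]{DH} Deaconu, M. and Herrmann, S. (2013). Hitting time for Bessel processes---walk on moving spheres algorithm (WoMS). \emph{Ann. Appl. Probab.} \textbf{23} 2259--2289.

\bibitem[Deaconu et~al.(2017)]{DHM} Deaconu, M., Herrmann, S. and Maire, S. (2017). The walk on moving spheres: a new tool for simulating Brownian motion's exit time from a domain. \emph{Math. Comput. Simulation} \textbf{135} 28--38.

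\bibitem[Deaconu and Lejay(2006)]{DL} Deaconu, M. and Lejay, A. (2006). A random walk on rectangles algorithm. \emph{Methodol. Comput. Appl. Probab.} \textbf{8} 135--151.

\bibitem[Devroye(1986)]{Devroye} Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

\bibitem[Durbin(1992)]{Durbin} Durbin, J. (1992). The first-passage density of the Brownian motion process to a curved boundary (with an appendix by D.~Williams). \emph{J. Appl. Probab.} \textbf{29} 291--304.

\bibitem[Herrmann and Zucca(2020)]{HZ} Herrmann, S. and Zucca, C. (2020). Exact simulation of first exit times for one-dimensional diffusion processes. \emph{ESAIM Math. Model. Numer. Anal.} \textbf{54} 811--844.

\bibitem[Himmler and G\"unther(2025)]{HG} Himmler, P. and G\"unther, T. (2025). Conformal first passage for epsilon-free walk-on-spheres. \emph{ACM Trans. Graph.} \textbf{44}.

\bibitem[Iyengar(1985)]{Iyengar} Iyengar, S. (1985). Hitting lines with two-dimensional Brownian motion. \emph{SIAM J. Appl. Math.} \textbf{45} 983--989.

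\bibitem[{\L}atuszy\'nski et~al.(2011)]{LKPR} {\L}atuszy\'nski, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G.~O. (2011). Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures Algorithms} \textbf{38} 441--452.

\bibitem[Liao et~al.(2026)]{Liao} Liao, Y., Qiu, Z., Chen, X. and Li, X. (2026). Walk in envelopes: efficient branching walk-on-spheres via certified solution bounds. arXiv:2610.25297.

\bibitem[Lov\'asz(1999)]{Lovasz} Lov\'asz, L. (1999). Hit-and-run mixes fast. \emph{Math. Program.} \textbf{86} 443--461.

\bibitem[McMullen(1974)]{McMullen} McMullen, P. (1974). On the inner parallel body of a convex body. \emph{Israel J. Math.} \textbf{19} 217--219.

\bibitem[Milman(1971)]{Milman} Milman, V.~D. (1971). A new proof of A.~Dvoretzky's theorem on cross-sections of convex bodies. \emph{Funct. Anal. Appl.} \textbf{5} 288--295.

\bibitem[Minami(2003)]{Minami} Minami, M. (2003). A multivariate extension of inverse Gaussian distribution derived from inverse relationship. \emph{Comm. Statist. Theory Methods} \textbf{32} 2285--2304.

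\bibitem[Motoo(1959)]{Motoo} Motoo, M. (1959). Some evaluations for continuous Monte Carlo method by using Brownian hitting process. \emph{Ann. Inst. Statist. Math.} \textbf{11} 49--54.

\bibitem[Muller(1956)]{Muller} Muller, M.~E. (1956). Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Ann. Math. Statist.} \textbf{27} 569--589.

\bibitem[Sabelfeld and Simonov(1994)]{SS} Sabelfeld, K.~K. and Simonov, N.~A. (1994). \emph{Random Walks on Boundary for Solving PDEs}. VSP.

\bibitem[Sch\"utt and Werner(1990)]{SW} Sch\"utt, C. and Werner, E. (1990). The convex floating body. \emph{Math. Scand.} \textbf{66} 275--290.

\end{thebibliography}

\end{document}
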